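# Sharp Rates for Opponent Strategy Estimation under Adaptive Play

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets the same opponent repeatedly can fit a model of the opponent's strategy, but it sees only part of each play, and its own choices determine what it sees. Nguyen, Seo, and Wang proved that likelihood-based models converge, up to observational equivalence, when the learner gives each of its action sequences average weight at least $\theta$. Their theorem has no rate. We determine the rate up to absolute constants. After $n$ plays of a game with observable dimension $r$, a best response to the fitted model has regret $O(\sqrt{r\log(e/\theta)/(n\theta)})$. The logarithm disappears for a nonadaptive learner, and we construct an adaptive learner for which it is necessary. A capped likelihood removes it for every learner and attains the minimax rate. We also prove sharp high-probability bounds in Kullback–Leibler divergence for maximum-a-posteriori models, including those fitted by finitely many EM iterations. No bound requires identifiability or a lower bound on the opponent's action probabilities.

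## 1 Introduction

Automated bidders and negotiators face the same counterparts many times. Such an agent, the learner, can use its record of play to model an opponent and then best-respond. To rely on the model, it must know how many plays are enough.

Nguyen, Seo, and Wang [1] give two methods for this task in finite imperfect-information games. SLME fits a mixture of library strategies, and OISR computes a maximum-a-posteriori (MAP) strategy by expectation-maximization (EM). Their statistical guarantee [1, Theorem 2] covers both. It states that, under sufficient exploration, any model whose log likelihood is at most $o(n)$ below that of the true strategy predicts the learner's observations correctly in the limit.

A sharp finite-sample version faces two obstacles. The learner may choose its strategies in response to noise in earlier observations, so results for independent samples do not apply. The opponent may also play some actions arbitrarily rarely, so likelihood ratios are unbounded.

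We overcome both. Let $d$ be the number of model parameters, $r\le d$ the dimension visible to the learner, $\theta$ the exploration level, and $\iota=\log(e/\delta)$. The following bounds hold with probability $1-\delta$, up to absolute constants, for a suitably scaled prior.

| Learner and likelihood | Squared Hellinger error and squared regret | Kullback–Leibler (KL) error |
|---|---|---|
| Adaptive, ordinary | $\dfrac{r\log(e/\theta)+\iota}{n\theta}$ | $\dfrac{d\log(e/\theta)+\iota\log d}{n\theta}$ |
| Nonadaptive, ordinary | $\dfrac{r+\iota}{n\theta}$ | $\dfrac{d+\iota\log d}{n\theta}$ |
| Adaptive, capped | $\dfrac{r+\iota}{n\theta}$ | $\dfrac{d+\iota\log d}{n\theta}$ |

These errors control prediction under all learner strategies simultaneously. In the worst case over games, no estimator improves on the last two rows, and the ordinary maximum-likelihood and MAP estimators do not improve on the first.

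### 1.1 Related Work

**Consistent opponent modeling.** Ganzfried [2] proves that the sequence-form MAP estimate converges when a set of learner strategies that identifies the opponent is played with positive frequency. Nguyen et al. [1] replace identifiability by observational equivalence. Both statistical results are asymptotic.

**Likelihood methods with adaptive data.** Covering arguments give Hellinger bounds for maximum likelihood under adaptive sampling [3, 4]. In parametric models they multiply the dimension by a factor of order at least $\log n$. Logarithmic losses from adaptivity are known in linear regression [5, 6], and Theorem 4 is inspired by the example of Lai and Wei [5]. Predictable reweighting is an established tool for inference from adaptive experiments [7, 8], and our cap is a reweighting of this kind.

**Density estimation.** For independent samples from a distribution on $d$ points, Mourtada [9] shows that the optimal KL rate is $(d+\iota\log d)/n$ and attains it by confidence-dependent smoothing, an idea we reuse. Compton et al. [10] attain this rate for arbitrary mixtures by aggregating over a cover whose size can be exponential in $d$. We extend the rate to adaptive data and attain it by maximizing one concave function.

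**Proof techniques.** Averaging a candidate with the true density is a standard device for convex models [11]. Comparing a convex set with a shrunken copy appears in Blum and Kalai [12], and for Hellinger balls in [10]. We apply this comparison inside a mixture of supermartingales.

## 2 Problem Formulation

**Game and observations.** We use the setting of [1], a finite two-player game with perfect recall and a fixed opponent strategy. Each play gives the learner an observation $o$ in a finite set $U$. It includes the learner's actions and its utility, scaled to $[-1,1]$.

The probability of $o$ factors as $x_of_o$. Here $x_o\in[0,1]$ is the product of the learner's action probabilities recorded in $o$. The *opponent factor* $f_o$ sums, over the terminal histories compatible with $o$, the chance probability times the opponent's realization weight. Thus $\sum_ox_of_o=1$ for every pair of strategies. Opponent strategies with the same vector $f$ are *observationally equivalent*, and $f^*$ denotes the true vector.

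The learner's factors $x^t$ in play $t$ may depend on the past. Given the past and $x^t$, the observation $o_t$ equals $o$ with probability $x_o^tf_o^*$. For $\theta\in(0,1]$, the exploration condition is the event

$$\sum_{t=1}^n x_o^t\ge n\theta\qquad\text{for every }o\in U.\tag{1}$$

The assumption of [1] implies that, almost surely, (1) holds for all large $n$.

**Models.** A model class is a compact convex set $Y\subset\mathbb R_+^d$, with $d\ge2$, that contains a positive vector. Its opponent factors are $f_o(y)=\langle a_o,y\rangle$ with $a_o\in\mathbb R_+^d$. We consider two classes.

- In the *full class*, $y$ lists the realization weights of the opponent's $d$ maximal sequences. By the flow constraints, every other realization weight is a sum of these.
- In a *library class*, $y$ lists the mixture weights of $d$ given strategies.

We assume $a_o\ne0$ whenever $f_o^*>0$, which is automatic in the full class. Let $F=f(Y)$. Its affine dimension $r$ is the *observable dimension*. The opponent is *representable* if $f^*\in F$, as it always is in the full class.

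**Errors.** Define

$$H(f)=\sum_o\bigl(\sqrt{f_o}-\sqrt{f_o^*}\bigr)^2,\qquad D(f)=\sum_o\Bigl(f_o^*\log\frac{f_o^*}{f_o}-f_o^*+f_o\Bigr).$$

Every term is nonnegative. Weighting the terms by $x_o\le1$ gives the squared Hellinger distance and the KL divergence under the learner strategy $x$. So $H$ and $D$ bound these errors for every learner strategy.

The *regret* $R(f)$ is the expected utility lost by best-responding to $f$ instead of $f^*$. It is at most $2\max_x\sum_ox_o|f_o-f_o^*|$. Cauchy–Schwarz and the termwise inequality $H\le D$ give

$$R(f)^2\le16H(f)\le16D(f).\tag{2}$$

**Priors.** A *$(\kappa,\tau)$-prior* is a log prior given by a finite sum

$$\Pi(y)=\sum_j\kappa_j\log\langle c_j,y\rangle,\qquad \kappa_j>0,\quad c_j\in\mathbb R_+^d\setminus\{0\},\quad\sum_j\kappa_j=\tau,$$

in which each $\log y_s$ appears with weight at least $\kappa>0$. Hence $\tau\ge\kappa d$. The *flat prior* is $\kappa\sum_s\log y_s$, for which $\tau=\kappa d$.

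Throughout, $\delta\in(0,1)$ and $\iota=\log(e/\delta)$. The letters $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.

## 3 Exposure-Capped Likelihood Estimation

**Objective.** Give play $t$ weights $\omega_o^t\in[0,1]$ determined before its outcome. Define the counts, exposures, and objective by

$$N_o=\sum_{t\le n}\omega_o^t\mathbf 1\{o_t=o\},\qquad T_o=\sum_{t\le n}\omega_o^tx_o^t,\qquad L_n(f)=\sum_o(N_o\log f_o-T_of_o),$$

with $0\log0=0$. If all weights equal one, then $\sum_oT_of_o=n$ on $F$, and $L_n$ is the *ordinary* log likelihood up to a constant.

The *capped* likelihood takes $\omega_o^t$ to be the largest number in $[0,1]$ that keeps the running exposure of $o$ at most $n\theta$. It stops counting an observation once the learner has given it that much exposure. Under (1), every $T_o$ then equals $n\theta$, however the learner played.

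**Settings.** We treat three settings together, each with an imbalance parameter $b$.

- **(A)** Any learner, ordinary likelihood: $b=1/\theta$.
- **(N)** Learner strategies fixed in advance, ordinary likelihood: $b=1$.
- **(C)** Any learner, capped likelihood: $b=1$.

**Fitting.** A *MAP fit* is any $\hat f=f(\hat y)$, with $\hat y\in Y$, at which the concave objective $L_n(f(y))+\Pi(y)$ is within $\kappa$ of its maximum.

## 4 Statistical Guarantees

Fix $n$, $\theta$, $\delta$, and one of the three settings.

**Finite-sample observational equivalence.** Like [1, Theorem 2], our first result covers every model with a large enough likelihood.

**Theorem 1.** *Suppose the opponent is representable. With probability at least $1-\delta$, either (1) fails or the following holds for all $\Delta\ge0$. Every $f\in F$ with $L_n(f)\ge L_n(f^*)-\Delta$ satisfies*

$$\frac{R(f)^2}{16}\le H(f)\le C\,\frac{r\log(eb)+\iota+\Delta}{n\theta}.$$

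**Corollary 1.** *Use the ordinary likelihood with a representable opponent. Suppose that, almost surely, (1) holds for all large $n$. For any models $\hat f_n\in F$, put $\Delta_n=\max\{0,L_n(f^*)-L_n(\hat f_n)\}$. Almost surely, for all large $n$,*

$$H(\hat f_n)\le C\,\frac{r\log(e/\theta)+\log\log n+\Delta_n}{n\theta}.$$

Appendix A proves both results. Taking the full class and $\Delta_n=o(n)$ recovers Theorem 2 and Corollary 1 of [1].

**KL divergence.** A small Hellinger error still allows a model to assign probability zero to a possible observation, making $D$ infinite. The prior prevents this.

**Theorem 2.** *Fix a $(\kappa,\tau)$-prior and put $K=\tau+r\log(eb)+\iota$. Suppose the opponent is representable. With probability at least $1-\delta$, either (1) fails or every MAP fit satisfies $H(\hat f)\le CK/(n\theta)$ and*

$$D(\hat f)\le\frac{C}{n\theta}\min\Bigl\{K+d\log\frac{ebK}{\kappa d}+\iota\log\frac K\kappa,\ \ K\log\frac K\kappa\Bigr\}.\tag{3}$$

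*In setting (C), (3) also holds for unrepresentable opponents, with $D(\hat f)-\min_FD$ on the left.*

Appendix B gives the proof. One choice of prior yields every entry of the table in the introduction.

**Corollary 2.** *For the flat prior with $\tau=r\log(eb)+\iota$, the bounds of Theorem 2 give*

$$H(\hat f)\le C\,\frac{r\log(eb)+\iota}{n\theta},\qquad D(\hat f)\le C\,\frac{\min\{d,\,r\log d\}\log(eb)+\iota\log d}{n\theta}.$$

*Proof.* Here $K=2\tau$ and $K/\kappa=2d$. Substitute these values and use $r\le d$. ∎

**Application to OISR.** OISR uses positive pseudocounts $\lambda(I,a)$ at each information set $I$ and action $a$. Let $\kappa_{Ia}$ be $\lambda(I,a)$ minus the total pseudocount of the information sets that immediately follow $Ia$. The prior is *coherent* when all $\kappa_{Ia}\ge0$.

Writing action probabilities as ratios of realization weights turns the log prior into $\sum_s\kappa_s\log y_s$, summed over all nonempty sequences. At a maximal sequence, $\kappa_{Ia}=\lambda(I,a)>0$. So Theorem 2 covers every positive coherent prior. The flat prior arises when $\lambda(I,a)$ is $\kappa$ times the number of maximal sequences extending $Ia$.

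By [1, Lemma 2 and Appendix B], $k$ iterations of OISR leave an objective gap of at most $(n\log(e|S_{-i}|)+\tau)/k$, where $S_{-i}$ is the set of opponent sequences. OISR therefore returns a MAP fit in settings (A) and (N) after $\lceil(n\log(e|S_{-i}|)+\tau)/\kappa\rceil$ iterations.

**Application to SLME.** By [1, Lemma 1], $k$ iterations of SLME leave a likelihood gap of at most $n\log d/(k+1)$, which can serve as $\Delta$ in Theorem 1. To obtain Theorem 2, add $\kappa$ to each expected count before normalizing. This is OISR's update at a single information set, so the preceding iteration bound applies.

If the learner has no moves, then $\theta=1$ and the observations are independent samples from a mixture. Polynomially many EM iterations then attain the optimal rate $(d+\iota\log d)/n$ of [10] for every dictionary on a finite set of any size. We know of no earlier polynomial-time estimator with this guarantee.

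## 5 Lower Bounds

**All estimators.** An estimator is a function from the observations to opponent strategies. Both theorems in this section use the full class.

**Theorem 3.** *Let $\theta\le1/4$ and $\delta\le1/5$. In each case below, there are a game and a nonadaptive learner satisfying (1) such that every estimator, against some opponent, suffers the stated error with probability at least $\delta$.*

1. *If $r\ge1$ and $r+\iota\le n\theta$, the game has observable dimension $r$, and $R(\hat f)^2\ge c(r+\iota)/(n\theta)$.*
2. *If $d\ge2$ and $d+\iota\le n\theta$, the opponent has at most $d$ maximal sequences, and $D(\hat f)\ge c(d+\iota\log d)/(n\theta)$.*

This follows from standard testing arguments and a lower bound of [9].

**The cost of adaptivity.** The extra logarithm in setting (A) is a property of the ordinary likelihood.

**Theorem 4.** *There is an absolute constant $\theta_0>0$ with the following property. For every $\theta\le\theta_0$ and even $r\ge2$, there are a game tree and an opponent, with observable dimension $r$ and $d=2r$, for which the following holds. Fix any $(\kappa,\tau)$-prior, or take $\Pi=0$. For all large $n$, there are utilities and an adaptive learner that always satisfies (1) such that, with probability at least $4/5$, every exact maximizer of the ordinary objective $L_n+\Pi$ has*

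$$R(\hat f)^2\ge c\,\frac{r\log(1/\theta)}{n\theta}.$$

By (2), the same lower bound holds for $H$ and $D$. On the same data, the capped estimator satisfies Theorem 1 with $b=1$. Appendix C proves both theorems.

## 6 Conclusion and Discussion

We have replaced the asymptotic guarantee of [1] by finite-sample rates with matching lower bounds. Adaptive play can inflate the squared error of the ordinary likelihood methods by a factor of order $\log(1/\theta)$, and capping exposures removes this loss.

The lower bounds are worst-case over games, and we have not optimized constants. When $r$ is much smaller than $d$, we do not know whether the $\log d$ factors in the KL bound can be reduced for MAP fits. The capped objective uses $\theta$ and involves all observations, including unseen ones, so OISR's compact EM update does not apply to it directly.

## A Supplemental Details for Section 4: Proof of Theorem 1

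### A.1 Balanced exposures

Fix a deterministic vector $w\in(0,\infty)^U$ and a number $b\ge1$. Assume that the opponent is representable or that $b=1$. Call a time $n$ *balanced* if $w_o\le T_o\le bw_o$ for all $o$.

We take $w_o=n\theta$ in settings (A) and (C), and $w=T$ in setting (N). In each setting, (1) implies that $n$ is balanced and that $w_o\ge n\theta$.

Let $D_w$ be $D$ with its terms weighted by $w_o$, and let $f^\dagger=f(y^\dagger)$ minimize it over $F$. For a representable opponent, $f^\dagger=f^*$. Almost surely, all observations lie in $U_+=\{o:f_o^*>0\}$. On this set $f_o^\dagger>0$, and we write $g_o=g_o(f)=f_o/f_o^\dagger$. Sums involving $g_o$ run over $U_+$.

For $v\in\{w,T\}$, define

$$A_v(f)=\sum_{o\in U}v_o(f_o-f_o^\dagger)-\sum_ov_of_o^*(g_o-1),\qquad G_v(f)=A_v(f)+\sum_ov_of_o^*(\sqrt{g_o}-1)^2.$$

Write $G=G_w$. It is continuous and convex, and $G(f^\dagger)=0$. On $F$ we have $A_w\ge0$, and at balanced times also

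$$A_T\ge0,\qquad G\le G_T\le bG.\tag{4}$$

For a representable opponent, these facts follow from $A_v(f)=\sum_{o\notin U_+}v_of_o$ and $G_v(f)=\sum_{o\in U}v_o(\sqrt{f_o}-\sqrt{f_o^*})^2$. Otherwise $T=w$ at balanced times, and $A_w(f)\ge0$ because it is the derivative of $D_w$ at its minimizer in the direction $f-f^\dagger$.

Finally, define the concave function

$$X(f)=L_n(f)-L_n(f^\dagger)=\sum_oN_o\log g_o-\sum_oT_of_o^*(g_o-1)-A_T(f).$$

### A.2 Exponential supermartingales

For a fixed $h\in\mathbb R^{U_+}$, let

$$Z_n(h)=\exp\Bigl(\sum_oN_oh_o-\sum_oT_of_o^*(e^{h_o}-1)\Bigr).$$

Convexity gives $e^{\omega h}-1\le\omega(e^h-1)$ for $\omega\in[0,1]$. Hence the conditional mean of $\exp(\omega_{o_t}^th_{o_t})$ is at most $\exp(\sum_o\omega_o^tx_o^tf_o^*(e^{h_o}-1))$. So $Z_n(h)$ is a nonnegative supermartingale starting at one, as is any mixture of these processes. By Ville's inequality, such a process ever exceeds $1/p$ with probability at most $p$.

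Let $F'=(F+f^\dagger)/2\subseteq F$, on which every $g_o\ge1/2$. For $f\in F'$, put $Z_n^\pm(f)=Z_n(\pm\frac12\log g(f))$. We have the identities

$$\tfrac12(g-1)-(\sqrt g-1)=\tfrac12(\sqrt g-1)^2,\qquad \tfrac12(g-1)+g^{-1/2}-1=(\tfrac12+g^{-1/2})(\sqrt g-1)^2.$$

Since $\frac12+\sqrt2<2$, they combine with (4) to give, at balanced times,

$$\log Z_n^+(f)\ge\tfrac12\bigl(X(f)+G(f)\bigr),\qquad\log Z_n^-(f)\ge-\tfrac12X(f)-2bG(f).\tag{5}$$

### A.3 A uniform likelihood bound

**Lemma A.1.** *Let $Q=8r\log(128b)+12\log(1/\delta)+52$. With probability at least $1-\delta$, at every balanced time and for every $f\in F$,*

$$X(f)\le Q-G(f)/32.$$

*Proof.* For each integer $j\ge0$, let $F_j=\{f\in F':G(f)\le2^j\}$. This compact convex set contains a neighborhood of $f^\dagger$ in $F'$, so it has dimension $r$. Let $\nu_j$ be the uniform distribution on it, and put $\iota_j=\log(2^{j+2}/\delta)$. With probability at least $1-\delta$,

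$$\int Z_n^\pm\,d\nu_j\le e^{\iota_j}\qquad\text{for all }n,\ j,\text{ and both signs}.\tag{6}$$

Work on this event at a balanced time. Given $f\in F'$, take the least $j$ with $f\in F_j$, so that $2^j\le1+2G(f)$. The minus sign in (6), Jensen's inequality, and (5) give

$$\int X\,d\nu_j\ge-2\iota_j-4b2^j.\tag{7}$$

Put $\eta=1/(128b)$, and let $f^v=(1-\eta)f+\eta v$ for $v\in F_j$. We first show that

$$G(f^v)\ge\tfrac12G(f)-4\eta2^j.\tag{8}$$

At one observation, write $g,g',g''$ for the ratios of $f,v,f^v$. Convexity of $t\mapsto(\sqrt t-\sqrt g)^2$ gives $(\sqrt{g''}-\sqrt g)^2\le\eta(\sqrt{g'}-\sqrt g)^2$. Using $(s+t)^2\le2s^2+2t^2$ twice,

$$(\sqrt{g''}-1)^2\ge\tfrac12(\sqrt g-1)^2-2\eta\bigl[(\sqrt g-1)^2+(\sqrt{g'}-1)^2\bigr].$$

Also $A_w(f^v)\ge\frac12A_w(f)$, because $A_w$ is affine and nonnegative. Summing proves (8).

The points $f^v$ form a subset of $F_j$ with $\nu_j$-measure $\eta^r$. Restrict the integral with the plus sign in (6) to this subset. By (5) and Jensen's inequality,

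$$\int\bigl[X(f^v)+G(f^v)\bigr]\,d\nu_j(v)\le2\iota_j+2r\log(1/\eta).$$

Concavity gives $X(f^v)\ge(1-\eta)X(f)+\eta X(v)$. With (7) and (8), this yields

$$(1-\eta)X(f)\le3\iota_j+2r\log(128b)+2^j/16-G(f)/2.$$

Now use $3\log t\le t/16+3\log48-3$ at $t=2^j$, and then $2^j\le1+2G(f)$. The right side is at most $Q/4-G(f)/4$. Therefore $X(f)\le Q/2-G(f)/4$ on $F'$.

For a general $f\in F$, let $f'=(f+f^\dagger)/2$. Concavity and $X(f^\dagger)=0$ give $X(f)\le2X(f')$. Since

$$\Bigl|\sqrt{\tfrac{1+g}2}-1\Bigr|=|\sqrt g-1|\,\frac{\sqrt g+1}{2\bigl(\sqrt{(1+g)/2}+1\bigr)}\ge\tfrac14|\sqrt g-1|,$$

we have $G(f')\ge G(f)/16$. The lemma follows. ∎

**Proof of Theorem 1.** If $X(f)\ge-\Delta$, Lemma A.1 gives $n\theta H(f)\le G(f)\le32(Q+\Delta)$. The regret bound follows from (2). ∎

**Proof of Corollary 1.** For each integer $k\ge2$, apply Lemma A.1 with $w_o=2^k\theta$, $b=2/\theta$, and $\delta=k^{-2}$. Every $n\in[2^k,2^{k+1})$ that satisfies (1) is balanced and has $w_o\ge n\theta/2$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma A.1 fails for only finitely many $k$. ∎

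## B Supplemental Details for Section 4: Proof of Theorem 2

Lemma A.1 controls the KL error except at observations whose probability the fit greatly underestimates. We show that these observations lie in sets with short descriptions, and then compare the expected and observed counts of those sets.

We keep the notation of Appendix A and write $X(y)$ and $G(y)$ for their values at $f(y)$. Put

$$\phi(t)=t-1-\log t,\qquad S=32(Q+3\tau),\qquad V=\log\frac S\kappa,\qquad\Lambda=\log\frac{38bS}{\kappa d}.$$

Then $K\le S\le CK$. Since $\tau\ge\kappa d\ge2\kappa$, we have $V,\Lambda\ge1$. Assume that $n$ is balanced and that the conclusion of Lemma A.1 holds. We will exclude two more events, each of probability at most $\delta$ and neither depending on the choice of MAP fit.

### B.1 Consequences of near-optimality

An exact maximizer $\tilde y$ of $X+\Pi$ exists by upper semicontinuity, and the prior makes it positive. Put $\rho_j(y)=\langle c_j,y\rangle/\langle c_j,\tilde y\rangle$. First-order optimality and concavity of $X$ give, for all $y\in Y$,

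$$\sum_j\kappa_j(\rho_j(y)-1)\le X(\tilde y)-X(y).\tag{9}$$

Keeping only the ratios that belong to coordinates,

$$\kappa\sum_s y_s/\tilde y_s\le\tau+X(\tilde y)-X(y).\tag{10}$$

At $y=y^\dagger$, this shows that $X(\tilde y)\ge-\tau$ and $y_s^\dagger/\tilde y_s\le(\tau+Q)/\kappa$.

For a MAP fit $\hat y$, (9) gives

$$\kappa\ge X(\tilde y)-X(\hat y)-\sum_j\kappa_j\log\rho_j(\hat y)\ge\sum_j\kappa_j\phi(\rho_j(\hat y)).$$

As $\phi\ge0$, each $\phi(\hat y_s/\tilde y_s)$ is at most one, so $e^{-2}\le\hat y_s/\tilde y_s\le4$. Every $\rho_j(\hat y)$ is then at most $4$, and $X(\hat y)\ge X(\tilde y)-\kappa-\tau\log4\ge-3\tau$.

Write $\hat g_o=g_o(\hat f)$ and $\xi_o=-\log\hat g_o$. Lemma A.1 and the coordinatewise bound $y^\dagger\le(S/\kappa)\hat y$ now give

$$X(\hat y)\ge-3\tau,\qquad G(\hat y)\le S,\qquad\xi_o\le V.\tag{11}$$

The middle inequality proves the claim about $H$.

Next, the linear terms cancel in $2X((\hat f+f^\dagger)/2)-X(\hat f)$, leaving

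$$\sum_oN_o\log\frac{(1+\hat g_o)^2}{4\hat g_o}\le2Q+3\tau.$$

Each logarithm is at least $\max\{0,\xi_o-\log4\}$, which is at least $\xi_o/2$ when $\xi_o\ge3$. Therefore

$$\sum_{o:\,\xi_o\ge3}N_o\xi_o\le S.\tag{12}$$

### B.2 A deterministic reference point

The compact convex set $Y_S=\{y\in Y:G(y)\le S\}$ is deterministic. It contains $y^\dagger$, as well as positive points near $y^\dagger$. Let $\bar y$ maximize $\sum_s\log y_s$ on it. First-order optimality gives $\sum_sy_s/\bar y_s\le d$ for all $y\in Y_S$.

Put $y^\circ=(\bar y+y^\dagger)/2\in Y_S$. Since $\hat y\in Y_S$,

$$\sum_s\hat y_s/y_s^\circ\le2d\le S/\kappa.$$

The point $f(y^\circ)$ lies in $F'$. Exclude the event $Z_n^-(f(y^\circ))>1/\delta$. Then (5) gives $X(y^\circ)\ge-2\log(1/\delta)-4bS$, and (10) yields

$$\sum_sy_s^\circ/\hat y_s\le\frac{e^2}{\kappa}\bigl(\tau+Q+2\log(1/\delta)+4bS\bigr)\le\frac{37bS}\kappa.$$

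Let $u_s=\log(\hat y_s/y_s^\circ)$. Adding the last two displays and then applying Jensen's inequality, we get

$$\sum_se^{|u_s|}\le de^\Lambda,\qquad\sum_s|u_s|\le d\Lambda.\tag{13}$$

### B.3 Underestimated observations

Let $k$ range over the powers of two in $[1,V]$. For $z\in\mathbb Z^d$, define the deterministic set

$$U_{k,z}=\Bigl\{o\in U_+:\sum_sa_{o,s}\,y_s^\circ e^{2kz_s}\le e^{-4k}f_o^\dagger\Bigr\}.$$

Let $p_k$ be the distribution on $\mathbb Z^d$ proportional to $\exp(-\sqrt{k/\Lambda}\,\|z\|_1)$.

Apply Markov's inequality to $Z_n(-\mathbf 1_{U_{k,z}})$ with failure probability $\delta kp_k(z)/(2V)$. These probabilities sum to at most $\delta$. Outside the failure events, $T\ge w$ and $1-e^{-1}\ge\frac12$ give, for all $k$ and $z$,

$$\frac12\sum_{o\in U_{k,z}}w_of_o^*\le\sum_{o\in U_{k,z}}N_o+\log\frac{2V}{k\delta}+\log\frac1{p_k(z)}.\tag{14}$$

Let $z^k_s$ be an integer nearest to $u_s/(2k)$. Then $y_s^\circ e^{2kz_s^k}$ is within a factor $e^k$ of $\hat y_s$. Because $a_o\ge0$,

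$$\{o:\xi_o\ge5k\}\subseteq U_{k,z^k}\subseteq\{o:\xi_o\ge3k\}.\tag{15}$$

To bound the last term of (14), put $t=k/\Lambda$. The normalizing constant of $p_k$ is $(1+2/(e^{\sqrt t}-1))^d$, so

$$\log\frac1{p_k(z^k)}\le\frac{2d}{e^{\sqrt t}-1}+\sqrt t\,\|z^k\|_1.$$

If $z_s^k\ne0$, then $|u_s|\ge k$ and $|z_s^k|\le|u_s|/k\le e^{|u_s|-k}$. We use (13) in two ways.

- For $t\le1$, we have $\|z^k\|_1\le d/t$, so the right side is at most $3d/\sqrt t$.
- For $t>1$, we have $\|z^k\|_1\le de^{\Lambda-k}\le de^{1-t}$, so the right side is at most $Cd/t^2$.

Successive values of $t$ differ by a factor of two. Summing geometric series gives

$$\sum_kk\log\frac1{p_k(z^k)}\le Cd\Lambda\sum_k\min\{\sqrt t,1/t\}\le Cd\Lambda,\qquad\sum_kk\log\frac{2V}{k\delta}\le CV\iota.$$

For every $\xi\le V$,

$$\xi\,\mathbf 1\{\xi\ge5\}\le10\sum_kk\,\mathbf 1\{\xi\ge5k\},\qquad\sum_kk\,\mathbf 1\{\xi\ge3k\}\le\xi\,\mathbf 1\{\xi\ge3\}.$$

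Multiply (14) at $z=z^k$ by $k$ and sum over $k$. With (11), (12), and (15), we obtain

$$\sum_{o:\,\xi_o\ge5}w_of_o^*\xi_o\le C(S+d\Lambda+V\iota).\tag{16}$$

The left side is also at most $2VS$ by (11), because $(\sqrt{\hat g_o}-1)^2\ge\frac12$ whenever $\xi_o\ge5$.

### B.4 Completing the proof

We have $\phi(g)\le C(\sqrt g-1)^2$ for $g\ge e^{-5}$, and $\phi(g)\le-\log g$ for $g\le1$. Hence

$$\begin{aligned}D_w(\hat f)-D_w(f^\dagger)&=A_w(\hat f)+\sum_ow_of_o^*\phi(\hat g_o)\\&\le CG(\hat y)+\sum_{o:\,\xi_o\ge5}w_of_o^*\xi_o\\&\le C\min\{S+d\Lambda+V\iota,\ SV\}.\end{aligned}$$

For a representable opponent, the left side is at least $n\theta D(\hat f)$. In setting (C), it equals $n\theta(D(\hat f)-\min_FD)$ for every opponent.

Since $K/\kappa\ge d\ge2$, we have $V\le C\log(K/\kappa)$ and $\Lambda\le C\log(ebK/(\kappa d))$. The total failure probability is at most $3\delta$, and replacing $\delta$ by $\delta/3$ changes only the constants. ∎

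## C Supplemental Details for Section 5: Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

In both games below, the learner first chooses whether to enter or to leave. Leaving ends the play with utility zero. The learner enters in the first $m=\lceil2n\theta\rceil\le3n\theta$ plays and leaves in the others. After entering, it makes at most one binary choice, uniformly at random. So (1) holds.

**Part 1.** After entry, chance announces a uniform $j\in\{1,\dots,r\}$. The opponent chooses a hidden bit, the learner guesses it, and the bit is revealed. A correct guess pays one and a wrong guess pays zero. The observable dimension is $r$, and there are $2r$ maximal sequences.

For $v\in\{\pm1\}^r$ and $0<\gamma\le1/4$, let the opponent choose bit one at $j$ with probability $\frac12+\gamma v_j$. Every best response to a model enters. Its regret is $2\gamma W$, where $W\in[0,1]$ is its probability of guessing the less likely bit, averaged over $j$. The KL divergence between the two bit distributions is at most $16\gamma^2$. We use two testing inequalities from [13, Chapter 2].

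If $r\ge\iota$, take $\gamma=\frac18\sqrt{r/m}$. Changing one coordinate of $v$ gives data distributions at KL divergence at most $1/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/8}$. The average of $\mathbb EW$ over $v$ is therefore at least $(1-\sqrt{1/8})/2>0.32$. For some $v$, it follows that $W\ge0.15$ with probability at least $1/5$.

If $r<\iota$, take $v=\pm(1,\dots,1)$ and $\gamma=\frac14\sqrt{\log(1/(4\delta))/m}$. The two data distributions have KL divergence at most $\log(1/(4\delta))$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$. On the same data, the two values of $W$ sum to one. So for one of the two opponents, $W\ge1/2$ with probability at least $\delta$.

In both cases $\gamma^2\ge c(r+\iota)/(n\theta)$, which proves part 1.

**Part 2.** If $d\ge\iota\log d$, use part 1 with $r=\lfloor d/2\rfloor$ and apply (2).

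Otherwise, let the opponent publicly choose one of $d$ actions after entry. The data are $m$ independent samples from a distribution on $d$ points, and $D$ is the KL error in estimating it. Mourtada [9, Lemma 1] proves that, for $m\ge d\ge2$ and $e^{-m}<\delta<e^{-1}$, every estimator has KL error at least $\log d\,\log(1/\delta)/(14m)$ with probability at least $\delta$ under some distribution. These conditions hold here. ∎

### C.2 Proof of Theorem 4

**The game.** Put $J=\lfloor\log_{512}(1/\theta)\rfloor$ and $\varepsilon=4^{-J}$. For signs $s_1,\dots,s_J\in\{\pm1\}$, define

$$z_j=\varepsilon\Bigl(1-\sum_{l=1}^{j-1}4^{-l}s_l\Bigr),\qquad j=1,\dots,J+1.$$

Let $\mathcal Z$ be the set of all values obtained in this way. It has fewer than $2^{J+1}$ elements and lies in $[2\varepsilon/3,4\varepsilon/3]$.

Chance publicly selects one of $r/2$ tables uniformly. The learner either leaves or chooses $z\in\mathcal Z\cup\{1\}$, unseen by the opponent. After a choice of $z$, chance privately gives the opponent type one with probability $z$ and type zero otherwise. The opponent then announces a bit.

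Leaving pays $\frac12+\gamma$, with $\gamma>0$ chosen below. The action $z=1$ pays the announced bit, and all other actions pay zero.

At each table, the probability of bit one is $(1-z)p_0+zp_1$, where $p_0$ and $p_1$ are the opponent's parameters for that table. The observable dimension is $r$, and $d=2r$. The true opponent has $p_0=p_1=\frac12$ at every table, so the best response is to leave.

**The learner.** Measure time in units of $n\theta$ plays. Block lengths are rounded up, except for the last block, which takes the remaining plays.

1. Spend one unit on each action, including leaving. This ensures (1).
2. For $j=1,\dots,J$, spend $16^j/(J\varepsilon^2)$ units playing, at each table, that table's $z_j$. Then set the table's sign $s_j$ to $+1$ if most of its bits in this block were ones, and to $-1$ otherwise.
3. Play each table's $z_{J+1}$ for the remaining time.

This is well defined because $z_j$ depends only on earlier signs. For large $J$, the first two phases take at most $3\cdot256^J$ of the $1/\theta\ge512^J$ available units.

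**The limit as $n\to\infty$.** Keep $\theta$ and $r$ fixed. At one table, index by $l$ the blocks in which the learner does not leave. Let $n_l$ be the length of block $l$ in units before rounding, and let $\zeta_l$ be its action. Let $\chi_l$ be its number of ones minus its number of zeros, divided by the square root of its number of bits. The bits are fair whatever the learner does, so the $\chi_l$ converge jointly to independent standard normal variables.

Put $m=2n\theta/r$, and write a candidate's bit probability as $\frac12+v(z)/(2\sqrt m)$ with $v$ affine. Expanding the logarithms, the table's log likelihood ratio against the truth is

$$\sum_l\Bigl(\sqrt{n_l}\,\chi_l\,v(\zeta_l)-\tfrac12n_l\,v(\zeta_l)^2\Bigr)+o_P(1),$$

uniformly over bounded sets of $v$. On such sets, the fixed log prior differs from its value at the truth by $o(1)$.

The quadratic is strictly concave for each of the finitely many sign patterns, and its maximizer is bounded in probability. Sum the quadratics over the tables. With probability tending to one, the full objective is smaller everywhere on any fixed small sphere around their joint maximizer than at its center. By concavity, every maximizer of the objective then lies inside that sphere.

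The signs are almost surely continuous functions of the limiting variables. So at each table, the fitted $v$ converges in distribution to the weighted least-squares line $\hat v$ that maximizes the quadratic with standard normal $\chi_l$.

**The bias of the limit.** Define

$$W=\sum_ln_l=\frac1\theta-1,\qquad e_l=\zeta_l-z_{J+1},\qquad\bar e=\frac1W\sum_ln_le_l,\qquad\bar\chi=\frac1{\sqrt W}\sum_l\sqrt{n_l}\,\chi_l.$$

The block lengths are deterministic, so $\bar\chi$ is standard normal. The least-squares formula gives

$$\hat v(1)=\frac{\bar\chi}{\sqrt W}+(1-z_{J+1}-\bar e)\,\frac{\sum_l\sqrt{n_l}\,e_l\chi_l-\bar e\sqrt W\,\bar\chi}{\sum_ln_l(e_l-\bar e)^2}.\tag{17}$$

We examine the three phases as $J\to\infty$.

- In the first phase, $\sum_le_l^2\le1+2^{J+1}\varepsilon^2\le2$, and the $\chi_l$ are independent of the signs. This phase contributes $O_P(1)$ to the numerator.
- In block $j$ of the second phase, $\sqrt{n_j}\,e_j=J^{-1/2}\sum_{l=j}^J4^{j-l}s_l$. This has the sign of $\chi_j$ and magnitude between $\frac23J^{-1/2}$ and $\frac43J^{-1/2}$. This phase contributes at least $\frac23J^{-1/2}\sum_j|\chi_j|$.
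- In the last phase, $e_l=0$.

The denominator in (17) is positive and at most $\sum_ln_le_l^2\le2+16/9<4$. Cauchy–Schwarz over the first two phases gives $|\bar e|\sqrt W\le2\sqrt{3\cdot256^J/W}\to0$.

By the law of large numbers and $\frac23\sqrt{2/\pi}>\frac12$, the numerator exceeds $\sqrt J/2$ with probability tending to one. Also $1-z_{J+1}-\bar e\to1$. The limit law does not depend on $r$ or the prior, so there is an absolute $\theta_0$ such that

$$\Pr\bigl(\hat v(1)>\sqrt J/10\bigr)>0.9\qquad\text{whenever }\theta\le\theta_0.$$

**Regret.** Take $\gamma=\frac1{20}\sqrt{J/m}$, which is at most $\frac12$ for large $n$. The fitted model does not depend on $\gamma$. For large $n$, each table has probability at least $0.9$ that every maximizer has $p_1>\frac12+\gamma$ there. At such a table, the best response chooses $z=1$ and loses $\gamma$.

By Markov's inequality, this happens at half of the tables or more with probability at least $4/5$. On that event,

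$$R(\hat f)^2\ge\frac{\gamma^2}4=\frac{Jr}{3200\,n\theta}\ge c\,\frac{r\log(1/\theta)}{n\theta}.\qquad∎$$
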